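# Updating the Least Median of Squares Fit to a Noisy Signal in Amortized Time $O(n^\varepsilon)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least median of squares (LMS) line is a highly robust fit to $n$ observations, but the standard exact algorithm takes $O(n^2)$ time. We study its update in a moving window of equidistant observations. The data are an arbitrary fixed signal, which may contain outliers and shifts, plus independent noise with a smooth positive density. For every $\varepsilon>0$ we give an algorithm with amortized update time $O(n^\varepsilon)$ and space $O(n)$. With high probability it returns the exact LMS line of each window in which a fixed fraction above one half of the signal lies within constant distance of some line. The same holds for polynomials of any fixed degree. In the same model, the repeated median cannot be updated in amortized time $O(n^{1/3-\delta})$ for any $\delta>0$, unless the online matrix-vector conjecture fails.

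**Keywords:** Robust regression, robust filtering, least median of squares, repeated median, smoothed analysis, dynamic algorithms

## 1 Introduction

A signal can be recovered from contaminated measurements by fitting a robust line to the $n$ most recent observations. In an *update*, a new observation enters this window and the oldest one leaves. Two classical estimators tolerate almost 50% outliers. One is the repeated median [20], whose slope is $\operatorname{med}_i\operatorname{med}_{j\ne i}(y_i-y_j)/(i-j)$. The other is due to Rousseeuw [18]. We define it for polynomials, lines being the case $d=2$.

**Definition 1.1 (Least Median of Squares)** *Fix $d\ge1$ and let $h=\lfloor n/2\rfloor+\lfloor (d+1)/2\rfloor$. An LMS fit to the window $y_{t-n+1},\dots,y_t$ is a polynomial $P$ of degree less than $d$ that minimizes the $h$-th smallest of the values $|y_i-P(i)|$.*

Comparative studies [6, 9] found that LMS resists heavy contamination and level shifts better than the repeated median. Its drawbacks are a larger variance and a much higher computation time. Edelsbrunner and Souvaine [7] compute the LMS line in $O(n^2)$ time. Erickson, Har-Peled and Mount [8] obtain $O(n^d\log n)$ for $d$ parameters, and Mount et al. [14] give a branch-and-bound method that is fast in experiments. For the repeated median, Bernholt and Fried [5] perform an update in $O(n)$ time and $O(n^2)$ space. We know of no earlier sublinear update bound for the exact LMS line.

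One would like a robust regression filter to cost little more than a running median. For the scale estimator $Q_n$, Nunkesser et al. [15] achieve this on a constant signal with stationary noise. We also assume noise but let the signal be arbitrary, as in smoothed analysis [21].

**Definition 1.2 (Noisy Signal)** *A noisy signal is a sequence $y_i=f_i+e_i$, where the $f_i$ are arbitrary fixed real numbers. The $e_i$ are independent with a common density $\varphi$ that is positive and infinitely differentiable, and $\varphi$ and each of its derivatives are bounded. For constants $A\ge0$ and $p>0$, a window is* regular *if some polynomial $P$ of degree less than $d$ satisfies $|f_i-P(i)|\le A$ for at least $(1/2+p)n$ of its indices.*

Normal, Student and Cauchy noise are admissible. The outliers are part of $f$ and may have any size and pattern. Regularity says that the window has a majority for the estimator to fit. We do not assume stationarity, nor that the expected objective has a unique or well-curved optimum.

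In this paper, we update the LMS fit in amortized time $O(n^\varepsilon)$ and space $O(n)$. On each regular window of a noisy signal the result is exact with high probability. We also show that, on such data, the repeated median needs time $n^{1/3-o(1)}$ per update under a standard conjecture. Under that conjecture, the usual cost ranking of the two filters is thus reversed asymptotically.

Several ideas come from earlier work. Viewing the LMS objective as a smooth function plus a Brownian-like fluctuation goes back to Kim and Pollard [13]. Grill, Valko and Munos [10] locate the maximum of a Brownian path with few evaluations by trusting its modulus of continuity. Our bound on near ties adapts the isolation arguments of [4, 17]. The main new step shows that, even under a drifting signal, the search returns to the same few places for a long time.

Section 2 describes the algorithm and states the results. Section 3 proves correctness and supplies the data structures, and Section 4 bounds the running time. The repeated median is treated in Section 5.

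## 2 The Algorithm

We work on a real RAM and assume that $n$ is large. Fix an integer $q\ge 2d+7$, to be chosen from $d$ and $\varepsilon$, and let $K=\lceil n^{1/q}\rceil$. For the *levels* $j=1,\dots,q$ put

$$s_j=K^{-j},\qquad M_j=ns_j,\qquad G_j=\sqrt{M_j}\,\log^2 n,\qquad T_j=\left\lceil\min\{M_j,\sqrt n/K^{d+3}\}\right\rceil .$$

Note that $1/2\le M_q\le1$.

The algorithm starts afresh after every *epoch* of $\lceil n/K\rceil$ updates. The windows of an epoch involve fewer than $2n$ observations. We map their times affinely to points $x_i\in[0,1]$ with spacing $1/(2n)$.

For $\beta\in\mathbb R^d$, let $P_\beta$ be the polynomial with coefficient vector $\beta$. The point $\theta=(\beta,w)$ with $w\ge0$ represents the *strip* $|y-P_\beta(x)|\le w$ of width $w$. Let $N_t(\theta)$ be the number of observations of window $t$ in this strip. Let $w_t(k)$ be the least width of a strip with $N_t\ge k$. We have to find a strip of width $w_t(h)$ with $N_t\ge h$. All norms are maximum norms.

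At the start of an epoch we compute a *pilot fit* $\tilde\beta$ by random subsampling [19]. We interpolate $d$ random observations of the window, repeat this $\lceil\log^2n\rceil$ times, and take the polynomial with the smallest $h$-th absolute residual. The *search box* is given by $\|\beta-\tilde\beta\|\le\lceil\log n\rceil$ and $0\le w\le\lceil\log n\rceil$.

On level $j$ the search box is divided into closed *cubes* of side $s_j$, so each cube has $K^{d+1}$ children. The *nodes* of a cube form a regular grid in it with $q+1$ points per coordinate.

Each update performs the following search. Let $\mathcal L_1$ consist of all cubes of level 1. For $j=1,\dots,q$:

1. For each $Q\in\mathcal L_j$, obtain $N_t$ at the nodes of $Q$. Interpolate these counts by a polynomial $F_Q$ of degree at most $q$ in each coordinate.
2. Let $w^+$ be the least width of a point $\theta\in Q\in\mathcal L_j$ with $F_Q(\theta)\ge h+2G_j$.
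3. *Keep* $Q$ if it contains a point $\theta$ of width at most $w^+$ with $F_Q(\theta)\ge h-G_j$. For $j<q$, the children of the kept cubes form $\mathcal L_{j+1}$.

Finally, we solve the problem exactly inside the kept cubes of level $q$ and report the best strip. Steps 2 and 3 consist of semialgebraic problems of constant size and take $O(1)$ time per cube [3].

Only the counts are expensive. We therefore store them in a *record* of the cube, which is created when first needed and adjusted in $O(1)$ time per update. All records of level $j$ are discarded every $T_j$ updates. We will see that creating a record costs little more than $T_j$, and that few different cubes occur during $T_j$ updates. This gives our main result.

**Theorem 2.1** *For every fixed $d$ and $\varepsilon>0$ there is an algorithm that uses $O(n)$ space and processes $U$ updates online in total time $O((U+n)n^\varepsilon)$. For every noisy signal and every regular window, its output is an exact LMS fit with probability $1-O(n^{-a})$, for each constant $a$. The constant in this probability bound depends on $d,\varepsilon,\varphi,A,p,a$, but not on $f$. The algorithm need not know $\varphi$, $A$ or $p$.*

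For the second result, recall the online matrix-vector (OMv) problem. A Boolean $N\times N$ matrix is given. Then $N$ vectors arrive, and each must be multiplied by the matrix before the next is seen. The OMv conjecture [11] states that no algorithm with error probability at most $1/3$ does this in time $O(N^{3-\delta})$ for any $\delta>0$. Some hinted variants were recently refuted [1], but to our knowledge the conjecture itself is open.

**Theorem 2.2** *Let the noise be standard normal and let $\delta>0$. Suppose that an algorithm has the following properties for every signal $f$ that vanishes on at least $9/10$ of each window.*

- *After polynomial preprocessing of the first window, it performs $n$ updates in expected total time $O(n^{4/3-\delta})$.*
- *It reports each repeated median slope correctly with probability at least $1-1/n$.*

*Then the OMv conjecture fails on the same machine model, equipped with a source of normal variables.*

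## 3 Counting the Observations in a Strip

In Sections 3 and 4 we fix an epoch containing a regular window, and let $P_{\beta^\circ}$ be the polynomial from Definition 1.2. An index $i$ is an *inlier* if $|f_i-P_{\beta^\circ}(x_i)|\le A$. This does not depend on the noise. Every window of the epoch has at least $(1/2+p)n-o(n)$ inliers.

"With high probability" means with probability $1-O(n^{-a})$, for an arbitrary fixed integer $a$. Constants may depend on $d,q,\varphi,A,p,a$. We often use the following fact, valid for every constant $\gamma>0$:

$$|P_\beta(x_i)|\le b\ \text{ for at least }\gamma n\text{ indices }i\quad\Longrightarrow\quad\|\beta\|=O(b).\tag{1}$$

To see it, choose $d$ of these points at mutual distance $\Omega(1)$ and apply Lagrange interpolation.

### 3.1 The effect of the noise

For an interval $J$ of indices in the epoch, let $N_J(\theta)$ count the observations of $J$ in the strip $\theta$. Write $N_J=\Lambda_J+E_J$, where $\Lambda_J$ is the expectation. With $\Phi$ the distribution function of the noise,

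$$\Lambda_J(\beta,w)=\sum_{i\in J}\Big(\Phi\big(P_\beta(x_i)+w-f_i\big)-\Phi\big(P_\beta(x_i)-w-f_i\big)\Big).$$

Hence every partial derivative of $\Lambda_J$ of fixed order is $O(|J|)$, whatever the signal. If $J$ is window $t$, we write $\Lambda_t$ and $E_t$.

**Lemma 3.1** *With high probability, the following holds for all intervals $J$ and all strips $\theta=(\beta,w)$ and $\theta'$ within distance $n$ of $(\beta^\circ,0)$.*

*(a) $N_J(\theta)=O(|J|w+\log n)$.*

*(b) $|E_J(\theta)-E_J(\theta')|=O\big(\sqrt{|J|\,\|\theta-\theta'\|\log n}+\log n\big)$.*

**Proof.** As $\varphi$ is bounded, an observation lies in $\theta$ with probability $O(w)$. It lies in exactly one of $\theta,\theta'$ with probability $O(\|\theta-\theta'\|)$. Bernstein's inequality and a union bound give both claims for all $J$ and all strips of a grid with mesh $1/n$ and radius $3n$.

Every strip is contained in a grid strip that is wider by $O(1/n)$, which proves (a). Rounding a strip to the grid affects only observations within $O(1/n)$ of its boundary curves. So it changes $N_J$ by $O(\log n)$ and $\Lambda_J$ by $O(1)$, which proves (b). □

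The boundary curves $P_\beta\pm w$ are polynomials themselves. Part (a) thus also shows that $O(|J|s+\log n)$ observations of $J$ lie within vertical distance $s$ of the boundary of any strip considered below.

**Lemma 3.2** *There are constants $0<w_{\min}<W$ such that, with high probability, the following holds for all windows $t$ of the epoch and all $h-pn/5\le k\le k'\le h+pn/5$.*

*(a) $w_{\min}\le w_t(k)\le W$.*

*(b) If $N_t(\beta,w)\ge h-pn/5$, then $\|\beta-\beta^\circ\|=O(1+w)$.*

*(c) $w_t(k')-w_t(k)=O((k'-k+\log n)/n)$.*

*(d) $\|\tilde\beta-\beta^\circ\|=O(1)$.*

**Proof.** Choose $W$ with $\Pr(|e_i|>W-A)\le p/8$. By Hoeffding's inequality, the strip $(\beta^\circ,W)$ contains at least $(1/2+p/2)n$ observations of every window. This gives the upper bound in (a). The lower bound follows from Lemma 3.1(a).

A strip as in (b) shares at least $pn/4$ observations with $(\beta^\circ,W)$. At these we have $|P_\beta-P_{\beta^\circ}|\le w+W$, so (1) applies.

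For (c), let $\beta$ attain $w_t(k)$. By (a) and (b), $P_\beta(x_i)-f_i=O(1)$ for all inliers. Since $\varphi$ is bounded below on bounded sets, $\partial\Lambda_t(\beta,w)/\partial w=\Omega(n)$ for $w\le2W$. Widening the strip by $\eta\le W$ therefore gains at least
$$\Omega(n\eta)-O\big(\sqrt{n\eta\log n}+\log n\big)$$
observations. This is at least $k'-k$ when $\eta$ is a large constant times $(k'-k+\log n)/n$. If this $\eta$ exceeds $W$, the claim follows from (a).

With constant probability, a trial for the pilot picks $d$ observations in $(\beta^\circ,W)$ whose abscissae have mutual distance $\Omega(1)$. Their interpolant is within $O(1)$ of $\beta^\circ$, so its $h$-th absolute residual is $O(1)$. With high probability some trial succeeds, and then (d) follows from (b). □

From now on we assume that the conclusions of both lemmas hold.

### 3.2 Discarding cubes

**Lemma 3.3** *On every level $j$, the kept cubes cover all optimal strips. Each kept cube contains a point $(\beta,w)$ with*
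$$N_t(\beta,w)\ge h-2G_j\qquad\text{and}\qquad w\le w_t(h+3G_j).\tag{2}$$

**Proof.** On a cube $Q$ of level $j$, the function $\Lambda_t$ differs from its Taylor polynomial of degree $q$ by $O(ns_j^{q+1})=O(1)$. The function $E_t$ differs from a constant by $O(\sqrt{M_j\log n}+\log n)$. Interpolation at the nodes reproduces polynomials of degree $q$ and amplifies errors by a constant factor. Hence
$$|F_Q-N_t|\le G_j\quad\text{on }Q.$$

We show by induction that $\mathcal L_j$ covers all strips with $N_t\ge h$ and width at most $w_t(h+3G_j)$. For $j=1$, Lemma 3.2 places these strips in the search box.

Assume the claim for $j$. A narrowest strip with $N_t\ge h+3G_j$ lies in some $Q\in\mathcal L_j$ and has $F_Q\ge h+2G_j$. Conversely, the point defining $w^+$ has $N_t\ge h+G_j$. Therefore
$$w_t(h+G_j)\le w^+\le w_t(h+3G_j).$$
The right inequality and Step 3 give (2). By the left inequality, the kept cubes cover every strip with $N_t\ge h$ and width at most $w_t(h+G_j)$. These include the optimal strips. Since $3G_{j+1}\le G_j$, the claim follows for $j+1$. □

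### 3.3 Creating and adjusting a record

An observation is *close* to a cube of level $j$ with centre $(\beta,w)$ if
$$\big|\,|y_i-P_\beta(x_i)|-w\,\big|\le(d+1)s_j .$$
An observation that is not close lies either in all strips of the cube or in none. An observation close to a cube is also close to its parent. By Lemma 3.1(a), a window has $O(M_j+\log n)$ close observations.

The record of a cube stores the counts at its nodes. If $M_j\le\sqrt n$, it also stores a queue of the close observations in order of time, and the number of other observations lying in all its strips. One update changes a record in $O(1)$ time.

**Lemma 3.4** *Using an auxiliary structure with $O(n)$ space and $O(\log n)$ update time, a record of level $j$ can be created in time $O(K^{d+4}T_j\log n)$.*

**Proof.** It suffices to achieve time $O(K\min\{M_j,\sqrt n\}\log n)$. If $j>1$ and $M_{j-1}\le\sqrt n$, we scan the queue of the parent, whose record has just been used. This takes $O(KM_j)$ time.

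Otherwise $KM_j>\sqrt n$, and we may spend $O(\sqrt n\log n)$ time. Divide the time axis into blocks of $\lceil\sqrt n\rceil$ indices. For each block, the auxiliary structure holds the residuals $y_i-P_{\tilde\beta}(x_i)$ of its current observations in a balanced search tree with ranks.

For a strip in the search box, the two curves $P_\beta-P_{\tilde\beta}\pm w$ vary by $O(\log n/\sqrt n)$ over a block. We inspect the residuals in these two short ranges one by one. There are $O(\log n)$ of them by Lemma 3.1(a). All other observations of the block are counted by rank queries. Summing over the $O(\sqrt n)$ blocks gives a count in $O(\sqrt n\log n)$ time.

If a queue is required, then $s_j\le1/\sqrt n$. The same procedure finds the $O(\sqrt n)$ close observations, which we sort by time. □

A cube of level $q$ has $O(\log n)$ close observations. Its points with $N_t\ge h$ form a union of polytopes, bounded by the facets of the cube and by two hyperplanes per close observation. Testing all vertices of this arrangement yields:

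**Corollary 3.5** *Given its record, a cube of level $q$ can be solved exactly in polylogarithmic time.*

## 4 The Number of Cubes

The expected count $\Lambda_t$ may be nearly constant over a large set of fits, and the optimum may jump between distant places. We first show that the noise leaves few candidates at every scale. We then show that these candidates change slowly.

### 4.1 Near ties

For the analysis we use nested grids in $\mathbb R^d$ that do not depend on the data. A *cell* of level $\ell$ is a closed cube of the grid $s_\ell\mathbb Z^d$, and it has $K^d$ children. By Lemma 3.2, all $\beta$ occurring in (2) lie in a fixed ball of constant radius around $\beta^\circ$. We consider only the cells of level 1 meeting this ball, and their descendants.

Put $\Gamma_\ell=\sqrt{M_\ell}/K^{d+2}$. Given $t$ and $w$, a child $C'$ of a cell $C$ of level $\ell$ is *high* if
$$\max_{\beta\in C'}N_t(\beta,w)\ \ge\ \max_{\beta\in C}N_t(\beta,w)-\Gamma_\ell .$$

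**Lemma 4.1** *With high probability, every cell of a level $\ell\le q-2d-6$ has $O(1)$ high children. This holds simultaneously for all windows of the epoch and all multiples $w$ of $1/n$ in $[w_{\min},W+1]$.*

**Proof.** Fix $t$, $w$ and the cell $C$, and write $s=s_{\ell+1}$. Note that $\Gamma_\ell\ge1$. Let $k=d+1+q(a+d+2)$. By (1) there is a constant $L$ with the following property: if $\|\beta-\beta'\|\ge Ls$, then $|P_\beta(x_i)-P_{\beta'}(x_i)|\le3ds$ holds for fewer than $n/(4k^2)$ indices.

Fix $k$ children whose centres $\beta_1,\dots,\beta_k$ have mutual distance at least $Ls$. We bound the probability that all of them are high.

For at least $n/4$ inliers of the window, the $k$ values $P_{\beta_b}(x_i)$ differ pairwise by more than $3ds$. At least $n/(4\,k!)$ of these inliers put the values in the same order. We number the children so that this order is increasing. Split these inliers into disjoint sets $I_1,\dots,I_{k-1}$ of size $\Omega(n)$. For $i\in I_b$ define the intervals
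$$B_i=P_{\beta_b}(x_i)+w+(ds,\,2ds),\qquad B_i'=P_{\beta_b}(x_i)+w+(1,\,2).$$

Within a child, $P_\beta(x_i)$ differs from its value at the centre by at most $ds/2$. Within $C$ it varies by at most $ds_\ell=o(1)$, while $w\ge w_{\min}$. For the strips of width $w$ this implies:

- If $y_i\in B_i$, the observation lies in every strip of the children $b+1,\dots,k$ and in no strip of the children $1,\dots,b$.
- If $y_i\in B_i'$, the observation lies in no strip of $C$.

Both intervals are within $O(1)$ of $f_i$. Hence $\Pr(y_i\in B_i)=\Theta(s)$ and $\Pr(y_i\in B'_i)=\Theta(1)$.

Call $i\in I_1\cup\dots\cup I_{k-1}$ *free* if $y_i\in B_i\cup B_i'$. Except with probability $e^{-\Omega(n)}$, each $I_b$ has $\Omega(n)$ free indices. Condition on such a set of free indices and on the values of all other observations.

Let $X_b$ be the number of $i\in I_b$ with $y_i\in B_i$. The $X_b$ are independent. Each is a sum of independent Bernoulli variables and has variance $\Theta(ns)=\Theta(M_\ell/K)$. By the Kolmogorov–Rogozin inequality [16], such a sum with variance $\sigma^2$ takes any given value with probability $O(1/\sigma)$.

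The maximum of $N_t(\cdot,w)$ over child $b$ equals $c_b+X_1+\dots+X_{b-1}$, where $c_b$ is fixed by the conditioning. If all $k$ children are high, consecutive maxima differ by at most $\Gamma_\ell$. Each $X_b$ must then lie in a fixed interval of length $2\Gamma_\ell$. The probability of this is
$$O\Big(\big(\Gamma_\ell\sqrt{K/M_\ell}\,\big)^{k-1}\Big)=O\big(K^{-(d+1)(k-1)}\big).$$

There are at most $K^{dk}$ choices of the children and $O(n^{d+2})$ choices of $(t,w,C)$. The total probability is thus $O(n^{d+2}K^{d+1-k})=O(n^{-a})$. Finally, among any $k(2L+1)^d$ children one can greedily select $k$ whose centres have mutual distance at least $Ls$. □

### 4.2 Consecutive updates

During $T_j$ updates a count can change by $T_j$, which may be far more than the tolerance $G_j$. However, the *difference* between the counts of two nearby strips changes much less.

**Lemma 4.2** *With high probability, for every $j$, any $T_j$ consecutive updates of the epoch keep only $O(K^{2d^2+6d}\log^2n)$ different cubes of level $j$.*

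**Proof.** Let $t_0$ be the first of these windows, and let $w_0$ be $w_{t_0}(h)$ rounded up to a multiple of $1/n$. Consider a cube kept for window $t$, and a point $(\beta,w)$ in it satisfying (2).

An update changes each count by at most one. Hence
$$w_{t_0}(h-2G_j-T_j)\le w\le w_{t_0}(h+3G_j+T_j).$$
Lemma 3.2(c) and $T_j\le2M_j$ give
$$|w-w_0|=O\big((G_j+T_j)/n\big)=O(s_j\log^2n).\tag{3}$$
So the cube has $O(\log^2n)$ possible positions in the direction of $w$. It remains to locate $\beta$.

Let $1\le\ell\le j-2d-6$, and let $\beta'$ lie in a common cell of level $\ell$ with $\beta$. Write
$$D_\tau(v)=N_\tau(\beta',v)-N_\tau(\beta,v).$$
We bound $D_{t_0}(w_0)$ in three steps.

*The current window.* Since $w\le w_t(h+3G_j)$, the interior of the strip $(\beta',w)$ contains fewer than $h+3G_j$ observations. Its boundary contains $O(\log n)$. Together with (2), this gives $D_t(w)\le 6G_j$.

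*Changing the window.* The observations inserted and deleted between $t_0$ and $t$ form two intervals of length at most $T_j$. Such an observation affects $D$ only if it is within $ds_\ell$ of the boundary of $(\beta,w)$. By Lemma 3.1(a),
$$|D_{t_0}(w)-D_t(w)|=O(T_js_\ell+\log n).$$

*Changing the width.* The contribution of $\Lambda_{t_0}$ to $D_{t_0}(w_0)-D_{t_0}(w)$ is a mixed second difference. By (3) it is
$$O(ns_\ell|w-w_0|)=O\big((G_j+T_j)s_\ell\big).$$
For the contribution of $E_{t_0}$ we apply Lemma 3.1(b), once at $\beta$ and once at $\beta'$. It is
$$O\Big(\sqrt{(G_j+T_j)\log n}+\log n\Big)=O(G_j).$$

Altogether, $D_{t_0}(w_0)\le O(G_j+T_js_\ell)$. By the choice of $\ell$ and $T_j$,
$$G_j\le\frac{\sqrt{M_\ell}\,\log^2n}{K^{d+3}}\qquad\text{and}\qquad T_js_\ell\le\frac{2\sqrt n\,s_\ell}{K^{d+3}}\le\frac{2\sqrt{M_\ell}}{K^{d+3}}.$$
Both bounds are $o(\Gamma_\ell)$. Thus $D_{t_0}(w_0)\le\Gamma_\ell$ for every $\beta'$ in the cell.

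Take a nested chain of cells containing $\beta$. We have shown that each of its cells on the levels $2,\dots,j-2d-5$ is a high child for the pair $(t_0,w_0)$. This pair is the same for all $T_j$ updates.

There are $O(K^d)$ cells of level 1, and the number of levels is constant. By Lemma 4.1, $\beta$ therefore lies in one of $O(K^d)$ fixed cells of level $\max\{1,j-2d-5\}$. Each of them meets the projections of cubes of level $j$ in $O(K^{d(2d+5)})$ positions. Together with (3), this proves the lemma. □

### 4.3 The running time

**Proof of Theorem 2.1.** We may assume $\varepsilon<1/2$. Let $c=2d^2+8d+6$ and choose $q>c/\varepsilon$. Consider an epoch containing a regular window. With high probability, all the preceding lemmas apply. Then all outputs of the epoch are exact by Lemma 3.3 and Corollary 3.5.

The cubes examined on level $j>1$ are children of cubes kept on level $j-1$, and $T_j\le T_{j-1}$. By Lemma 4.2, only $O(K^{2d^2+7d+1}\log^2n)$ records of level $j$ are created between two discards. The same bound holds for $j=1$, where there are $O((K\log n)^{d+1})$ cubes in all.

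By Lemma 3.4, creating these records takes amortized time $O(K^{c-1}\log^3n)$ per update. Adjusting them and performing the search take less. The pilot fit and the search trees take $O(n\log^2n)$ time per epoch, which is $O(K\log^2n)$ per update. The epoch thus needs $o(nK^{c-1})$ time. Each record has size $O(\sqrt n)$, so the records need $o(n)$ space.

To make the resource bounds hold on all inputs, we allow an epoch $nK^{c-1}$ steps and $n$ words for records. If a limit is exceeded or a search finds no strip, we report the pilot fit for the rest of the epoch. In an epoch with a regular window this happens with probability $O(n^{-a})$. The amortized time is always $O(K^c)=O(n^\varepsilon)$. □

## 5 The Repeated Median

Distant outliers play no role in the search above. For the repeated median, each of them has an inner median whose sign shifts the rank of the result. We use this to make the outliers multiply a vector by a matrix. A related encoding of matrix products by counts appears in [2], and the reduction to random instances modulo 2 follows [12]. As in [5], the median of $k$ values is the one of rank $\lfloor k/2\rfloor$.

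**Proof of Theorem 2.2.** We may assume $\delta<1/3$. For an integer $m$, let $Z=3m^2+1$ and $n=Cm^3$, where $C$ is a large constant. The signal will encode bits $a_r(z)$ for $1\le r\le m$ and $1\le z\le Z$, and vectors $u^{1},\dots,u^{m}\in\{0,1\}^m$ that arrive online.

*Outliers.* The signal is zero except at $O(m^3)\le n/10$ times. At these *outliers* it takes distinct positive multiples of $n^3$. Only their order matters, and we leave enough unused heights to place later outliers anywhere in this order.

We may assume $|e_i|\le n$ for all $i$. Then every slope involving an outlier has the sign dictated by $f$. Its absolute value exceeds that of every slope between two non-outliers. Let $\nu$ be the number of negative slopes at an outlier. Its inner median is negative exactly if $\nu\ge\nu_0:=\lfloor(n-1)/2\rfloor$.

*The first window.* Assign ranges of heights to the pairs $(r,z)$, increasing in lexicographic order. The pairs with the same $r$ form *row* $r$. For each bit $a_r(z)=1$, create two *matrix points* in the range of $(r,z)$. All matrix points occupy consecutive times, in order of increasing height.

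An earlier outlier adds one to $\nu$ for all matrix points below it. A later outlier adds one for all matrix points above it. Between consecutive ranges of a row we put the height of one earlier outlier. Between consecutive rows we put the heights of $Z-1$ later outliers.

The matrix points of $(r,z)$ then have $\nu=\nu_1-z$, with the same $\nu_1$ for all of them. Moving the block of matrix points past one non-outlier changes $\nu_1$ by one. So we can achieve $\nu_1=\nu_0$ with the block within $O(m^3)$ of the middle of the window.

The later outliers are placed at the end of the window. The window begins with $O(m^3)$ observations scheduled for deletion, followed by the earlier outliers.

*The rounds.* The updates will add a common offset $o_r$ to $\nu$ throughout row $r$. The number of matrix points with a negative inner median is then
$$2\sum_r S_r(o_r),\qquad\text{where } S_r(z)=a_r(1)+\dots+a_r(z).$$

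Each update inserts an outlier. One placed just below row $r$ increments $o_r,\dots,o_m$, and one placed above all rows changes nothing. Deleting an old outlier above all rows decrements every offset, and deleting a non-outlier changes nothing.

Put $u^0=0$. Round $g=1,\dots,m$ starts with $o_r=2(g-1)r+u^{g-1}_r$ and has three parts.

1. Change the offsets to $2gr+u_r^g$. The required increment is between 1 and 3 for the first row, and it grows by between 0 and 4 from each row to the next. So $4m$ updates suffice, and we pad to exactly this number.
2. Increment all offsets $m^2$ times, using $m^2$ updates.
3. Decrement all offsets $m^2$ times, by deleting $m^2$ scheduled outliers.

In parts 1 and 2, non-outliers are deleted. After the $k$-th update of part 2,
$$\sum_rS_r(o_r)=\sum_rS_r(2gr+k)+\sum_ru_r^g\,a_r(2gr+k+1).\tag{4}$$
The first sum on the right does not depend on the vectors. The second is entry $k$ of $u^gB^g$, where $B^g$ is the $m\times m^2$ matrix with $B^g_{rk}=a_r(2gr+k+1)$.

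*Reading the product.* For large $C$, the outliers before the matrix points stay in the first tenth of the window, so their inner medians are negative. Those after the matrix points stay in the last tenth, so theirs are positive.

The inner median of a non-outlier is a slope between two non-outliers. It depends only on the noise and on the times of the outliers, and hence not on the vectors. We draw the noise in advance and, in polynomial time, sort these inner medians for every window. Almost surely, each value occurs at most twice in a window.

Let $X$ be the number of outliers with a negative inner median. The repeated median has rank $\lfloor n/2\rfloor-X$ in the sorted list. Binary search thus narrows $X$ down to two consecutive values. Its parity is known, because the matrix points come in pairs. So we obtain $X$, and by (4), round $g$ reveals $u^gB^g$.

*From one round to OMv.* Let $B$ be a uniformly random $m\times m^2$ bit matrix. Choose $g$ uniformly and set $B^g=B$. Choose the remaining bits and the earlier vectors uniformly. As preprocessing, run the algorithm up to the start of round $g$.

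Given a uniformly random vector $u$, run round $g$ with $u^g=u$, read off $uB$, and undo all changes to memory. The simulated input is an initial part of a run with uniformly random bits and vectors, and this run is independent of $g$. The expected time is therefore
$$O(n^{4/3-\delta}/m+m^2\log m)=O(m^{3-3\delta}),$$
and the error probability is $O(m^2/n)=O(1/m)$.

Any matrix is the sum modulo 2 of two uniformly distributed matrices, and likewise for vectors. Four such products thus give an arbitrary product modulo 2. Majority votes over $O(\log N)$ independent copies make the error polynomially small in $N$. To get the Boolean product, keep each 1 of the vector with probability $1/2$ and repeat $O(\log N)$ times.

Finally, cut the $N\times N$ matrix into blocks of size $m\times m^2$, with $m=\lceil N^\gamma\rceil$. For a small constant $\gamma>0$, all preprocessing takes $O(N^{2.5})$ time. The $N$ vectors take expected time $N^{3-3\gamma\delta}\log^{O(1)}N$. Stopping at a constant multiple of this bound adds only a small error probability, so the OMv conjecture fails. □

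## 6 Conclusions

On a noisy signal, the exact LMS fit of each regular window can be maintained with high probability in amortized time $O(n^\varepsilon)$ and linear space, for lines and for polynomials of any fixed degree. Under the OMv conjecture, no such bound is possible for the repeated median.

Unlike the algorithm of [5], ours relies on the noise for its correctness. It gives no guarantee for windows that are not regular, or for outliers chosen with knowledge of the noise. Its constants grow quickly as $\varepsilon$ decreases, and it has not been implemented. It remains open whether the same time bound can be reached by an algorithm that never errs, and whether it extends to least trimmed squares.
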